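# Predicting Better, Selecting Worse: Lower Bounds for the Switch Distribution on Variable-Width Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The switch distribution of van Erven, Grünwald and de Rooij selects models consistently, and its averaged predictions attain the minimax cumulative risk in histogram density estimation. They asked whether the *selected* model attains this rate too. We show that in general it does not. Our example is a list of Bayesian histograms whose cut points may move by up to half a bin, so that there are exponentially many models with $k$ bins. With a switching prior that they propose, the example meets their conditions. Fix any positive, non-constant, twice continuously differentiable density on $[0,1]$. Averaging then has cumulative Kullback–Leibler risk of exact order $n^{2/7}(\ln n)^{1/7}$. The selected model has cumulative squared Hellinger risk of order $n$, although Bayes factor selection from the same list achieves $n^{1/3}$ up to logarithms. Drawing a model from the switch posterior, or using the posterior median or mode of the number of bins, still gives risk of order at least $n^{3/7}(\ln n)^{-2/7}$. For lists of polynomial size, by contrast, a posterior draw loses at most logarithmic factors against averaging.

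## 1 Introduction: Switching Hides Bias

The switch distribution replaces a prior on models by a prior on sequences of models. It was introduced by van Erven, Grünwald and de Rooij (2008; journal version 2012) to combine the consistency of BIC with the convergence rates of AIC. We refer to the 2008 paper as EGR.

The two guarantees in EGR concern different procedures. Consistency is proved for the criterion $\delta_{\rm sw}$, which selects the model of largest posterior probability. The rates are proved for the posterior average of the predictions. Section 9 of EGR asks whether selection attains the minimax rate wherever averaging does, perhaps only in squared Hellinger distance. It also asks about lists with exponentially many models.

We answer the first question negatively, using such a list. Our models are histograms with movable cut points. On the class of densities studied in EGR, the minimax cumulative risk has order $n^{1/3}$, and averaging over our list attains it. At each positive, non-constant $C^2$ density we obtain the following orders of cumulative risk.

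| Procedure | Loss | Cumulative risk |
|---|---|---|
| Switch averaging | Kullback–Leibler | exactly $n^{2/7}(\ln n)^{1/7}$ |
| Bayes factor selection | squared Hellinger | at most $n^{1/3}(\ln n)^{5/3}$ |
| Number of bins given by a draw, median or mode of the switch posterior | squared Hellinger | at least $n^{3/7}(\ln n)^{-2/7}$ |
| Switch selection $\delta_{\rm sw}$ | squared Hellinger | exactly $n$ |

The last two lower bounds also hold for Kullback–Leibler loss, which is larger. So switching can turn a nearly optimal selection method into one whose risk does not tend to zero.

### 1.1 How Switching Hides Bias

We first explain the exponents informally. A histogram with $k$ bins has squared bias about $k^{-2}$ and variance about $k/n$. These balance at $k\approx n^{1/3}$.

Now mix all partitions with $k$ bins. Their biases are sawtooth functions with different phases, which nearly cancel. The cancellation lasts until the data can distinguish the true density from a step function with $k$ steps. That is a testing problem, and it takes about $k^{5/2}$ observations. Before this happens, the switch distribution can pay about $\ln n$ and start again with a fresh mixture. The variance does not cancel, since all the histograms are fitted to the same sample.

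A segment of length $\ell$ between two switches therefore costs about
$$\ln n+\frac{\ell^2}{k^5}+\frac{\ell k}{n}.$$
The cost per observation is smallest when $k$ and $\ell$ have the orders
$$\kappa_n=n^{2/7}(\ln n)^{1/7},\qquad \lambda_n=n^{5/7}(\ln n)^{6/7}.$$
The posterior thus prefers histograms that predict well together, each of which is much too coarse by itself.

The criterion $\delta_{\rm sw}$ suffers from a second effect. The posterior is spread over a great many partitions, while the possibility of a very recent switch keeps a small weight on the one-bin model. That weight exceeds the weight of any single fine partition.

### 1.2 Organization

Section 2 defines the example, and Section 3 checks the conditions of EGR. Section 4 states the results on risk. Section 5 proves the lemmas that make the argument above precise. Section 6 discusses earlier work, and Section 7 concludes. The results of Section 4 are derived from the lemmas in the Appendix.

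## 2 The Switch Distribution for Variable-Width Histograms

### 2.1 Preliminaries

The observations $X_1,X_2,\ldots$ are i.i.d. with distribution $P$ and density $p$ on $[0,1]$. We write $X^t=(X_1,\ldots,X_t)$. As in EGR, fix $0<c_0<1<c_1$ and $c_2>0$, and let $\mathcal M^*$ be the class of densities with $c_0\le p\le c_1$ and $|p'|\le c_2$. Its minimax cumulative Kullback–Leibler risk has order $n^{1/3}$ (Rissanen, Speed and Yu, 1992; Yu and Speed, 1992).

Most of our results concern one fixed density.

**Condition S.** The density $p$ is positive, twice continuously differentiable on $[0,1]$, and not constant.

For example, a linear density with a small nonzero slope satisfies Condition S and lies in $\mathcal M^*$.

Positive constants $c,C$ may change from line to line. They may depend on $p$ and on the prior. In statements about $\mathcal M^*$ they depend on $p$ only through $c_0,c_1,c_2$. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for large $n$. With $\rho_n=\kappa_n/n$, we have
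$$\rho_n\lambda_n=\lambda_n^2/\kappa_n^5=\ln n. \tag{1}$$

### 2.2 Models and Prediction Strategies

For $k\ge1$, put $q=\lceil\sqrt k\rceil$. Let $\mathcal S_k$ be the set of partitions of $[0,1]$ into $k$ intervals, called bins, with cut points
$$\frac{j+u_j}{k},\qquad u_j\in\Big\{\frac{i}{2q+1}: i\in\mathbb Z,\ |i|\le q\Big\},\qquad j=1,\ldots,k-1.$$
Every bin has length between $k^{-3/2}/5$ and $2/k$, and
$$|\mathcal S_k|=(2q+1)^{k-1}\ge k^{(k-1)/2}.$$
We write $|S|$ for the number of bins of $S$, and $S_k^{\rm eq}$ for the equal-width partition. The uniform distribution on $\mathcal S_k$ is $\mu_k$, and $\mathbb E_S$ denotes an average over $S\sim\mu_k$.

The model indexed by $S$ consists of the densities that are constant on its bins. We give the bin probabilities a uniform prior. After $t$ observations, the Bayesian predictive density is
$$f_{S,t}(x)=\frac{N_t(I)+1}{(t+|S|)\,|I|},\qquad x\in I\in S,$$
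where $N_t(I)$ counts the observations in $I$. For equal-width partitions, these are the estimators used in EGR.

### 2.3 The Switch Distribution

Fix $\beta\in[0,1)$. The prior on models is
$$\pi(S)=(1-\beta)\frac{\mu_k(S)}{k(k+1)}+\beta\,\frac{k^{-10}}{\zeta(10)}\mathbf 1\{S=S_k^{\rm eq}\},\qquad S\in\mathcal S_k. \tag{2}$$
The simplest case is $\beta=0$. We allow $\beta>0$ so that the rate theorems of EGR apply as stated.

We use the switching prior suggested in EGR. The number of segments is geometric with parameter $\theta\in(0,1)$, and the prior on switch-points is $1/(t(t+1))$. Equivalently:

- At time $0$, a model is drawn from $\pi$.
- After every draw, the sequence becomes *final* with probability $1-\theta$. Otherwise it stays *open*.
- At each time $t\ge1$, an open sequence draws a new model from $\pi$ with probability $1/(t+1)$.

The model in force after the possible draw at time $t$ predicts $X_{t+1}$. Mixing over all sequences gives the density $p_{\rm sw}$. We call the conditional distribution of that model given $X^t$ the *switch posterior*. The criterion $\delta_{\rm sw}(X^t)$ selects a maximizer of it.

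For $u\le v$, define
$$L_S(u,v)=\prod_{t=u}^{v-1}\frac{f_{S,t}(X_{t+1})}{p(X_{t+1})},\qquad M_k(u,v)=\mathbb E_S L_S(u,v).$$
Both have conditional mean one given $X^u$. We write $\ell=v-u$ for the length of the segment.

Let $Z_t=p_{\rm sw}(X^t)/p(X^t)$. Let $A_t$ be the contribution to $Z_t$ of the sequences that are open just before the possible draw at time $t$, with $A_0=1$. Then $A_t\le Z_t$, and $(A_t)$ is a positive supermartingale.

Splitting according to the time $u$ of the last draw shows that the switch posterior is $W_t(S)/Z_t$, where
$$W_t(S)=\sum_{u=0}^t\frac{A_u}{u+1}\,\pi(S)L_S(u,t)\Big(1-\theta+\theta\,\frac{u+1}{t+1}\Big). \tag{3}$$
The last factor is the probability of no further draw. It is at most one, and equals one for $u=t$.

## 3 Consistency

The example lies within the scope of the positive results of EGR.

**Proposition 1.** *The models and prior of Section 2 satisfy the hypotheses of the consistency theorem of EGR (their Theorem 1). Thus, for every $S$ and almost every density in its model, $\delta_{\rm sw}$ almost surely selects $S$ for all large $t$. If $\beta>0$, the models can be numbered so that the hypotheses of their Rate of Convergence Lemma (Lemma 6) also hold on $\mathcal M^*$, with rate $n^{1/3}$.*

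*Proof.* For a switching prior of this form, Theorem 1 of EGR requires the Bayesian marginals of distinct models to be mutually singular, also after conditioning on a finite sample. A density drawn from the prior or a posterior of model $S$ almost surely jumps at every cut point. The infinite data sequence therefore identifies $S$, which gives singularity.

For the second claim, give $S_k^{\rm eq}$ index $2k$. Give the other partitions the odd indices, in order of their number of bins. Such a partition with $k\ge3$ bins has index at least $|\mathcal S_{k-1}|$, while $-\ln\pi(S)=O(k\ln k)$. Hence the negative log prior of index $i$ is $O(\ln i)$, as the lemma requires.

The lemma also requires an oracle with cumulative risk $O(n^{1/3})$ that uses few switches and small indices. The equal-width oracle in the proof of Theorem 4 of EGR has this risk. It makes $O(\ln n)$ switches and, in our numbering, uses indices $O(n^{1/3})$. ∎

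## 4 Risk Convergence Rates

### 4.1 Risk

The cumulative Kullback–Leibler risk of averaging is
$$R_n=\sum_{t=0}^{n-1}\mathbb E\,\mathrm{KL}\big(p\,\|\,p_{\rm sw}(\cdot\mid X^t)\big)=-\mathbb E\ln Z_n.$$
For a possibly randomized selection rule $\delta$, put
$$H_n(\delta)=\sum_{t=0}^{n-1}\mathbb E\,h^2\big(p,f_{\delta(X^t),t}\big),\qquad h^2(p,f)=\int(\sqrt p-\sqrt f)^2\le \mathrm{KL}(p\|f).$$
To state results in Cesàro mean, we use a sample size $\tau_n$ that is uniform on $\{0,\ldots,n-1\}$ and independent of the data. Except in Proposition 6, the models and prior are those of Section 2.

### 4.2 Model Averaging

**Theorem 2.** *We have $\sup_{p\in\mathcal M^*}R_n=O(n^{1/3})$. Under Condition S,*
$$R_n\asymp n^{2/7}(\ln n)^{1/7}.$$

The lower bound applies to linear and analytic densities too, so additional smoothness does not improve the rate.

### 4.3 Model Selection

**Theorem 3.** *Under Condition S,*
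$$\lim_{b\to\infty}\limsup_{n\to\infty}\Pr\big(|\delta_{\rm sw}(X^{\tau_n})|>b\big)=0.$$
*Consequently $H_n(\delta_{\rm sw})\asymp n$.*

Together with Proposition 1, this shows that the Rate of Convergence Lemma of EGR has no analogue for $\delta_{\rm sw}$, even in Hellinger distance.

One might blame the use of a posterior mode over so many similar models. The obvious remedies are to sample from the posterior, or to pool the models that have the same number of bins. Neither restores the rate.

**Theorem 4.** *Assume Condition S. For every $\varepsilon>0$ there is a $B$ such that, for large $n$ and with probability at least $1-\varepsilon$, the switch posterior at time $\tau_n$ assigns*

- *mass at most $n^{-1/8}$ to $\{|S|<\kappa_n/B\}$, and*
- *mass at most $n^{-1/3}$ to $\{|S|>B\kappa_n\}$.*

*Consequently, if the number of bins chosen by $\delta$ is a draw, a median or a mode of the switch posterior of $|S|$, then for large $n$*
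$$H_n(\delta)\ge c\,n^{3/7}(\ln n)^{-2/7},$$
*however $\delta$ chooses the cut points.*

### 4.4 Comparison with Bayes Factors and with Short Lists

Let $\delta_{\rm bf}(X^n)$ maximize $\pi(S)L_S(0,n)$. This is Bayes factor selection with the same models and the same $\pi$.

**Proposition 5.** *Under Condition S, $H_n(\delta_{\rm bf})=O\big(n^{1/3}(\ln n)^{5/3}\big)$.*

The polynomial losses in Theorems 3 and 4 are therefore caused by switching. For posterior draws, such a loss also requires a long list.

**Proposition 6.** *Apply the switching prior of Section 2.3 to any $K$ prediction strategies, with any prior on the strategies. Let $\delta_{\rm draw}$ draw a strategy from the switch posterior. There is an absolute constant $C$ such that, for every $p$ and $n$,*
$$H_n(\delta_{\rm draw})\le C\ln(8Kn)\,\big(R_n+\ln(n+1)\big).$$

## 5 Risk Convergence Rates: The Central Lemmas

Condition S is assumed throughout this section, except where a statement refers to $\mathcal M^*$.

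### 5.1 Bias of One Histogram and of a Mixture

**Lemma 7.** *For each $k$ there is a partition of $[0,1]$ into $4k+1$ sets on which every density $f$ with at most $k$ steps has total variation distance at least $c/k$ from $p$. In particular, $h^2(p,f)\ge c/k^2$, and*
$$\mathbb E\sqrt{L_S(u,v)}\le e^{-c\ell/|S|^2}. \tag{4}$$

*Proof.* Choose an interval on which $p'$ has constant sign and $|p'|\ge c$. Divide it into $2k$ equal intervals, halve each, and add the complement as a last set. The density $f$ is constant inside at least $k$ of the $2k$ intervals. On each of those, it gives the two halves equal mass, while their $P$-masses differ by at least $c/k^2$. This proves the first claim.

Total variation distance is at most $h$, which gives the second claim. For (4), each factor of $\sqrt{L_S}$ has conditional mean $1-h^2(p,f_{S,t})/2$. ∎

Let $p_S$ be obtained by averaging $p$ over each bin of $S\in\mathcal S_k$, and put $\bar p_k=\mathbb E_Sp_S$. Then $\|p_S-p\|_\infty\le C/k$. This bound also holds uniformly on $\mathcal M^*$.

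**Lemma 8.** *We have $\|\bar p_k-p\|_2^2\le C/k^3$. Moreover, for every $\phi\in L^2[0,1]$,*
$$\mathbb E_S\exp\Big(\int(p_S-\bar p_k)\phi\Big)\le\exp\big(C\|\phi\|_2^2/k^3\big). \tag{5}$$

*Proof.* If $z$ is the midpoint of the bin containing $x$, then
$$p_S(x)-p(x)=p'(x)(z-x)+O(k^{-2}).$$
Let $x=(j+y)/k$ with $|y|\le1/2$ and $2\le j\le k-2$. If $u_j<y$, then $kz-j=(1+u_j+u_{j+1})/2$. Otherwise $kz-j=(-1+u_{j-1}+u_j)/2$. The $u_i$ are independent and centred, so
$$\mathbb E_S(kz-j)=\mu_k(u_j<y)-\tfrac12=y+O(k^{-1/2}).$$
Hence $\bar p_k(x)-p(x)=O(k^{-3/2})$. The remaining $x$ form a set of length $O(1/k)$, on which the difference is $O(1/k)$. This proves the first claim.

Changing $u_j$ changes $p_S$ by at most $C/k$, and only on $J_j=[(j-2)/k,(j+2)/k]\cap[0,1]$. The integral in (5) therefore changes by at most $d_j$, where $d_j^2\le Ck^{-3}\int_{J_j}\phi^2$. Since $\sum_jd_j^2\le C\|\phi\|_2^2/k^3$, the bounded differences inequality gives (5). ∎

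### 5.2 The Cost of One Segment

**Lemma 9 (Segment Lemma).** *If $u\ge k^3$, then*
$$-\mathbb E\ln M_k(u,v)\le C\Big(1+\frac{\ell k}{u}+\frac{\ell^2}{k^5}\Big).$$
*Uniformly over $p\in\mathcal M^*$, the same bound holds with $\ell/k^2$ in place of $\ell^2/k^5$.*

*Proof.* We first treat the bin probabilities as known, and then bound the cost of estimating them. Put
$$\Lambda_{S,i}=\prod_{t=u+1}^{u+i}\frac{p_S(X_t)}{p(X_t)},\qquad \Lambda_i=\mathbb E_S\Lambda_{S,i},\qquad \nu_i(S)=\frac{\mu_k(S)\Lambda_{S,i}}{\Lambda_i}.$$

*Known bin probabilities.* All $p_S$ are bounded below. The chain rule therefore gives, for $j\le\ell$,
$$-\mathbb E\ln\Lambda_j=\sum_{i<j}\mathbb E\,\mathrm{KL}(p\|\mathbb E_{\nu_i}p_S)\le C\sum_{i<j}\mathbb E\|\mathbb E_{\nu_i}p_S-p\|_2^2\le Cj/k^2. \tag{6}$$
This holds uniformly on $\mathcal M^*$.

To improve it under Condition S, put $d=\mathbb E_{\nu_i}p_S-\bar p_k$. The variational formula for relative entropy, with (5), gives
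$$s\|d\|_2^2\le \mathrm{KL}(\nu_i\|\mu_k)+Cs^2\|d\|_2^2/k^3\qquad(s>0).$$
Taking $s=k^3/(2C)$ yields $\|d\|_2^2\le Ck^{-3}\mathrm{KL}(\nu_i\|\mu_k)$. By Jensen's inequality,
$$\mathrm{KL}(\nu_i\|\mu_k)\le\ln\mathbb E_S\Lambda_{S,i}^2-2\ln\Lambda_i.$$
The right side has mean at most $Ci/k^2$, by (6) and because $\mathbb E\Lambda_{S,i}^2\le(1+C/k^2)^i$. With Lemma 8, each squared norm in (6) thus has mean at most $C(k^{-3}+\ell k^{-5})$. Therefore
$$-\mathbb E\ln\Lambda_\ell\le C(\ell/k^3+\ell^2/k^5)\le C(1+\ell^2/k^5). \tag{7}$$

*The cost of estimation.* Another application of Jensen's inequality gives
$$\ln\frac{\Lambda_\ell}{M_k(u,v)}\le\sum_S\nu_\ell(S)\ln\frac{\Lambda_{S,\ell}}{L_S(u,v)}. \tag{8}$$
Condition on $X_{u+1},\ldots,X_v$. This fixes $\nu_\ell$ and leaves the law of $X^u$ unchanged. If $n_I$ of these $\ell$ observations lie in bin $I$, then
$$\frac{\Lambda_{S,\ell}}{L_S(u,v)}=\prod_{i<\ell}(u+i+k)\prod_{I\in S}\prod_{a<n_I}\frac{P(I)}{N_u(I)+a+1},$$
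where $i$ and $a$ start at zero. For the binomial count $N_u(I)$,
$$\mathbb E\frac1{N_u(I)+a+1}=\int_0^1s^a\big(1-P(I)(1-s)\big)^u\,ds\le\int_0^1e^{-(a+uP(I))(1-s)}ds\le\frac1{a+uP(I)}.$$
So the conditional mean of the logarithm on the right of (8) is at most
$$\sum_{i<\ell}\ln(u+i+k)-\sum_{I\in S}\sum_{a<n_I}\ln\Big(u+\frac a{P(I)}\Big). \tag{9}$$

Let $\Psi(x)=\int_0^x\ln(u+y)\,dy$. The first sum in (9) is at most $\Psi(\ell)+\ell k/u$. By comparison with an integral, the inner sum for bin $I$ is at least
$$P(I)\,\Psi\Big(\frac{n_I}{P(I)}\Big)-\frac{n_I}{uP(I)}.$$
Convexity gives $\sum_IP(I)\Psi(n_I/P(I))\ge\Psi(\ell)$. Hence (9) is at most $(k/u)(\ell+\Gamma)$, where $\Gamma$ is the maximum of $n_I/P(I)$ over all bins of all partitions in $\mathcal S_k$.

Each such bin is a union of cells from a regular grid of $N=k(2q+1)\le5k^{3/2}$ cells. By an exponential moment bound, the largest cell count has mean at most $\ln N+C\ell/N$. Thus
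$$\mathbb E\Gamma\le C(N\ln N+\ell)\le C(k^2+\ell).$$
Since $u\ge k^3$, the mean of (8) is at most $C(1+\ell k/u)$, uniformly on $\mathcal M^*$ as well. Adding (7) or (6) completes the proof. ∎

### 5.3 Too Few Bins

The next two lemmas are converses to Lemma 9. The first uses the following result of Diakonikolas, Gouleakis, Peebles and Price (2017, Theorem 2).

**Theorem 10 (Identity testing).** *There is an absolute constant $C$ with the following property. Given a distribution on $N$ points and $\epsilon,\delta\in(0,1)$, a sample of size*
$$C\epsilon^{-2}\big(\sqrt{N\ln(1/\delta)}+\ln(1/\delta)\big)$$
*suffices to test it against all distributions at total variation distance at least $\epsilon$, with both error probabilities at most $\delta$.*

**Lemma 11.** *Let $k\ge1$. Let $M=\sum_{|S|\le k}w(S)L_S(u,v)$, where the weights are deterministic, nonnegative, and sum to at most one. Then*
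$$\mathbb E\sqrt M\le C\exp\big(-c\min\{\ell^2/k^5,\ \ell/k^2\}\big).$$

*Proof.* We may take $k$ to be an integer. Given $X^u$, the variable $L_S(u,v)$ is the likelihood ratio of a mixture of i.i.d. laws, each of which has a density with at most $k$ steps.

Put $x=c\min\{\ell^2/k^5,\ell/k^2\}$ with $c$ small. If $x<2$, the claim follows from $\mathbb EM\le1$. Otherwise, Lemma 7 and Theorem 10 give a test $\varphi(X_{u+1},\ldots,X_v)\in[0,1]$ with
$$\mathbb E\varphi\le e^{-x},\qquad \mathbb E[(1-\varphi)M]\le e^{-x}.$$
By Cauchy–Schwarz,
$$\mathbb E\sqrt M\le(\mathbb E\varphi\cdot\mathbb EM)^{1/2}+\big(\mathbb E[(1-\varphi)M]\big)^{1/2}\le2e^{-x/2}.\qquad∎$$

### 5.4 Too Many Bins

All fine histograms reproduce the same coarse features of the sampling noise. Mixing cannot remove this common error.

**Lemma 12 (Common Noise Lemma).** *There are constants $B_0$ and $c$ such that the following holds for large $n$ and every integer $m\in[n^{2/7},n^{0.4}]$. With probability at least $1-n^{-2}$, for all $0\le u\le v\le n$ with $v\ge n/2$,*
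$$\sum_{|S|\ge B_0m}\pi(S)L_S(u,v)\le n^{14}e^{-c\ell m/n}. \tag{10}$$

*Proof.* Put $n_0=\lfloor n/4\rfloor$ and $\Delta=\sqrt{m/n}$. Let $P_t$ be the empirical distribution of $X^t$, and write $Qg=\int g\,dQ$. Divide $[0,1]$ into $m$ equal cells. On each cell $J$, let $g\in\{-1,1\}$ be the sign of $(P_{n_0}-P)(J)$.

*Step 1: a good event.* Define
$$\omega_t=\sum_{j=1}^{m-1}\sup_I|(P_t-P)(I)|,$$
where the $j$th supremum is over the subintervals of $[\,j/m-2/(B_0m),\ j/m+2/(B_0m)\,]$. Let $G_t$ be the event that
$$(P_t-P)g\ge4a\Delta,\qquad \omega_t\le a\Delta/4,\qquad \sup_y|(P_t-P)[0,y]|\le n^{-0.4}.$$
We claim that, for a small constant $a$ and then a large constant $B_0$, the event $G=\bigcap_{t=n_0}^nG_t$ has probability at least $1-n^{-3}$.

For the first condition, $(P_{n_0}-P)g=\sum_J|(P_{n_0}-P)(J)|$. This has mean at least $c\Delta$, because a binomial variable with variance at least one has mean absolute deviation comparable to its standard deviation. By bounded differences, the sum is at least half its mean, except with probability $e^{-cm}$. Given $X^{n_0}$, Hoeffding's inequality bounds $|\sum_{n_0<i\le t}(g(X_i)-Pg)|$ by any fixed small multiple of $n\Delta$, except with probability $2e^{-cm}$. This gives the first condition and fixes $a$.

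For the second condition, every interval $J$ satisfies
$$\mathbb E\sup_{I\subseteq J}|(P_t-P)(I)|\le C\sqrt{P(J)/t}.$$
This follows by conditioning on $N_t(J)$ and applying the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Thus $\mathbb E\omega_t\le C\Delta/\sqrt{B_0}\le a\Delta/8$ for large $B_0$. The windows are disjoint when $B_0>4$, so one observation changes $\omega_t$ by at most $2/t$. The second condition therefore fails with probability at most $e^{-cm}$.

The third condition follows from the DKW inequality. A union bound over $t$ proves the claim.

*Step 2: the predictions err in a common direction.* Work on $G_t$, and let $|S|=k\ge B_0m$. Let $F_{S,t}$ and $P_S$ have densities $f_{S,t}$ and $p_S$. Then
$$F_{S,t}=\frac t{t+k}\widehat P+\frac k{t+k}U_S,$$
where $\widehat P$ is the empirical histogram and $U_S$ spreads mass $1/k$ uniformly over each bin.

The distribution function of $\widehat P-P_S$ linearly interpolates that of $P_t-P$ between the cut points of $S$. The function $g$ has jumps of size at most two, located at the points $j/m$. It follows that
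$$|(\widehat P-P_S)g-(P_t-P)g|\le4\omega_t\le a\Delta.$$
If $k\le a\Delta n/10$, then also $|(F_{S,t}-\widehat P)g|\le2k/t\le a\Delta$. In this case
$$(F_{S,t}-P)g\ge2a\Delta+b_S,\qquad b_S=(P_S-P)g.$$

We distinguish three ranges of $k$.

1. Suppose $k^3<n/4$. Then $k\le a\Delta n/10$ for large $n$. Lemma 8 gives $|\mathbb E_Sb_S|\le Cm^{-3/2}\le a\Delta$, since $m^4/n\to\infty$.

2. Suppose $k^3\ge n/4$ and $k\le a\Delta n/10$. The distribution functions of $P_S$ and $P$ differ by at most $C/k^2$, so $|b_S|\le Cm/k^2$. Since $k^4\ge B_0mn/4$, this is at most $a\Delta$ for large $B_0$.

3. Suppose $k>a\Delta n/10$. As $p$ is not constant, we can fix $g'=\pm\mathbf 1_{[0,y_0]}$ with $\int g'>Pg'$. Then $(U_S-P)g'\ge c$ and $k/(t+k)\ge c\Delta$. Also $|(\widehat P-P)g'|\le n^{-0.4}+C/k^2=o(\Delta)$. Hence $(F_{S,t}-P)g'\ge c\Delta$.

In all three ranges we obtain, for a constant $\alpha>0$,
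$$(F_{S,t}-P)\psi\ge\alpha\Delta+\xi_S\qquad\text{on }G_t. \tag{11}$$
Here $\psi=g$ in ranges 1 and 2, and $\psi=g'$ in range 3. The term $\xi_S$ is $b_S-\mathbb E_Sb_S$ in range 1, and zero otherwise. Both $\psi$ and $\xi_S$ are determined by $X^{n_0}$.

*Step 3: change of measure.* Put $s=\max\{u,n_0\}$, so that $v-s\ge\ell/2$. Let $T=\sum_{t=s+1}^v(\psi(X_t)-P\psi)$, and let $\eta>0$. Apply Hoeffding's lemma one observation at a time, under $F_{S,t}$ and under $P$. With (11), this gives
$$\mathbb E\big[\mathbf 1_GL_S(s,v)e^{-\eta T}\mid X^s\big]\le e^{(v-s)(-\eta\alpha\Delta-\eta\xi_S+\eta^2/2)},\qquad \mathbb Ee^{\eta T}\le e^{(v-s)\eta^2/2}. \tag{12}$$

Let $M$ be the part of the sum in (10) belonging to range 2, or the part belonging to range 3. Recall that $\mathbb EL_S(u,s)=1$. Cauchy–Schwarz and (12), with $\eta=\alpha\Delta/2$, give
$$\mathbb E[\mathbf 1_G\sqrt M]\le\big(\mathbb E[\mathbf 1_GMe^{-\eta T}]\ \mathbb Ee^{\eta T}\big)^{1/2}\le Ce^{-c\ell\Delta^2}. \tag{13}$$

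For $k$ in range 1, take $M=M_k(u,v)$. If $\ell\le k^3$, then $u\ge n_0$, so $s=u$. By (5),
$$\mathbb E_Se^{-\eta\ell\xi_S}\le e^{C\eta^2\ell^2/k^3}\le e^{C\eta^2\ell}.$$
Averaging (12) over $S$, and taking $\eta$ to be a small multiple of $\Delta$, again gives (13). If $\ell>k^3$, the final bound in (13) follows from Lemma 11, because $k^{-2}\ge k/n\ge\Delta^2$. By (4), that bound also holds for $M=L_{S_k^{\rm eq}}(u,v)$.

The left side of (10) is bounded by a sum of at most $n$ of the variables $M$ just considered. Its square root, multiplied by $\mathbf 1_G$, therefore has mean at most $Cne^{-c\ell\Delta^2}$. Markov's inequality and a union bound over $(u,v)$ finish the proof. ∎

### 5.5 Regular Sample Sizes

To use these lemmas in (3), we must compare $A_u$ with $A_t$. Given the horizon $n$, call $t<n$ *$D$-regular* if
$$A_u\le A_t\,e^{D(2+\rho_n(t-u))}\qquad\text{for all }u\le t.$$

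**Lemma 13.** *We have $-\mathbb E\ln A_n\le C\kappa_n$ for $n\ge2$. Moreover, for large $n$ and all $D>0$, the probability that $\tau_n$ is not $D$-regular is at most $C/D$.*

*Proof.* Fix times $0=t_0<\cdots<t_J=n$ and numbers of bins $k_j$. Keep only the sequences that draw exactly at $t_0,\ldots,t_{J-1}$, use these numbers of bins, and stay open. Since $\prod_{t=1}^{n-1}(1-1/(t+1))=1/n$,
$$A_n\ge\frac1n\prod_{j<J}\frac{\theta(1-\beta)}{(t_j+1)k_j(k_j+1)}\,M_{k_j}(t_j,t_{j+1}). \tag{14}$$

Use one bin up to a fixed large power of two. Divide each later dyadic interval $[T,\min\{2T,n\}]$ into segments of length $\lceil\lambda_T\rceil$, the last possibly shorter. On these segments use $\lceil\kappa_T\rceil$ bins. By Lemma 9 and (1), each factor in (14) has expected negative logarithm $O(\ln T)$. There are $O(\kappa_T/\ln T)$ such factors. Summing over $T$ proves the first claim.

For the second claim, put $b=\lceil1/\rho_n\rceil$ and $N=\lceil n/b\rceil$. For $0\le i<N$, let $V_i$ be the maximum of $\ln(A_u/A_v)$ over $u\le v$ in the block $[s,s']=[ib,(i+1)b]$. Then
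$$0\le V_i\le\max_u\ln(A_u/A_s)+\max_v\ln(A_s/A_v).$$
By the maximal inequality for nonnegative supermartingales, the first maximum has mean at most one.

For the second maximum, stop at the first $v$ in the block with $A_v\le e^{-x}A_s$, if there is one. By Markov's inequality, $A_{s'}\le2e^{-x}A_s$ then has conditional probability at least $1/2$. Integrating over $x>0$ bounds the mean of the second maximum by
$$2\,\mathbb E\big(\ln(2A_s/A_{s'})\big)^+\le2\,\mathbb E\ln(A_s/A_{s'})+4.$$
These bounds telescope, so $\mathbb E\sum_iV_i\le-2\mathbb E\ln A_{Nb}+5N\le C\kappa_n$.

Call block $i$ *heavy* if $V_j+\cdots+V_i>D(i-j+1)$ for some $j\le i$. Working from right to left, we can cover the heavy blocks by disjoint runs of this kind. There are thus at most $\sum_iV_i/D$ heavy blocks.

If $i=\lfloor t/b\rfloor$ is not heavy and $j=\lfloor u/b\rfloor$, then
$$\ln(A_u/A_t)\le D(i-j+1)\le D\big(2+\rho_n(t-u)\big).$$
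The expected number of irregular times is therefore at most $Cb\kappa_n/D\le Cn/D$. ∎

## 6 Relevance and Earlier Work

### 6.1 A Contradiction with the Positive Results?

There is none. The consistency theorem of EGR concerns densities inside one of the models, and Condition S excludes those. Their risk theorems concern averaging, which does well in our example.

The closest result on the selected model that we know of is due to van der Pas and Grünwald (2018). For two nested exponential families, they show that a version of the switch criterion comes within a factor $\ln\ln n$ of the minimax risk. Theorems 3 and 4 show that near-optimality of this kind does not extend to general nonparametric lists.

### 6.2 Mixtures versus Their Components

A good mixture need not have good components. Barron, Schervish and Wasserman (1999) construct a prior whose posterior is inconsistent in Hellinger distance, although the truth lies in its Kullback–Leibler support. Poland and Hutter (2005) study countable classes that contain the truth. They show that the cumulative loss of the posterior mode, while finite, can be exponentially larger than that of the mixture.

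In those examples ordinary Bayesian inference is already affected. In ours, Bayes factor selection works well, and the failure appears when switching is allowed. Proposition 5 is included for this comparison. Results of its type are known; see Simensen, Christensen and Hjort (2025) for Bayesian irregular histograms.

### 6.3 Origins of the Tools

The cancellation of bias across random partitions underlies averaged shifted histograms (Scott, 1985) and the analysis of purely random forests by Arlot and Genuer (2014). Lemma 8 is a version of it. The gap between testing rates and estimation rates is classical (Ingster and Suslina, 2003).

In Lemma 9, the passage from an exponential moment to an entropy bound is the duality of Bobkov and Götze (1999). The covering argument in Lemma 13 is the one behind the Hardy–Littlewood maximal inequality. Raising weights to a power below one, as in the proof of Proposition 6, is a device familiar from Barron and Cover (1991) and Zhang (2006).

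## 7 Conclusion and Future Work

Consistent selection and minimax averaging by the switch distribution do not imply that the selected model estimates well. For our variable-width histograms and densities satisfying Condition S, the switch posterior settles on about $n^{2/7}$ bins, and its most probable model has linear cumulative risk. Three questions are left open.

1. Our lower bounds use exponentially many partitions with $k$ bins. They do not settle the behaviour of $\delta_{\rm sw}$ on the list of equal-width histograms alone. Proposition 6 covers posterior draws from short lists, but not posterior modes.

2. Theorems 3 and 4 hold in Cesàro mean, the criterion used in EGR. Do they also hold at every large sample size?

3. The posterior in our example is driven to coarse models because a fresh mixture costs only $O(\ln n)$. Can a prior that charges more for frequent switches give optimal rates for both averaging and selection on such lists?

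## Appendix: Proofs

### A.1 Proof of Theorem 2

For the bound on $\mathcal M^*$, use (14) with switches at the powers of two. Take one bin on the first segment and $k_j=\lfloor t_j^{1/3}\rfloor$ bins afterwards. By Lemma 9, segment $j\ge1$ costs $O(t_j^{1/3}+\ln n)$. Hence $R_n\le-\mathbb E\ln A_n=O(n^{1/3})$.

Under Condition S, the upper bound follows from Lemma 13.

For the lower bound, put $M(u,v)=\sum_S\pi(S)L_S(u,v)$. Apply Lemma 12 with $m=\lceil\kappa_n\rceil$, and Lemma 11 with $k=B_0m$. Treating $\ell\ge\lambda_n$ and $\ell<\lambda_n$ separately, (1) gives
$$\min\{\ell^2/k^5,\ell/k^2\}\ge c(\rho_n\ell-\ln n).$$
We also have $\mathbb EM(u,v)=1$. Markov's inequality and a union bound now show that, with probability tending to one, for all $u\le v\le n$,
$$M(u,v)\le n^C\exp\big(-c\rho_n\ell\,\mathbf 1\{v\ge n/2\}\big). \tag{15}$$

Let $0=t_0<\cdots<t_{J-1}<n$ be the times of the draws, and put $t_J=n$. Then $Z_n$ is the prior average of $\prod_{j<J}M(t_j,t_{j+1})$. The segments that end at or after $n/2$ have total length at least $n/2$.

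Put $J_0=\lfloor\varepsilon\kappa_n/\ln n\rfloor$ for a small constant $\varepsilon$. On the event (15), every product with $J\le J_0$ is at most
$$e^{C\varepsilon\kappa_n-c\kappa_n/2}\le e^{-c\kappa_n/4}.$$
The prior probability that $J>J_0$ is at most
$$\frac1{J_0!}\Big(\sum_{t=1}^{n-1}\frac1{t+1}\Big)^{J_0}\le\Big(\frac{e\ln n}{J_0}\Big)^{J_0}\le e^{-c'\kappa_n}.$$
Each product has mean one. By Markov's inequality, the sequences with $J>J_0$ contribute at most $e^{-c'\kappa_n/2}$ to $Z_n$, with probability tending to one.

Thus $-\ln Z_n\ge c\kappa_n$ with probability tending to one. Since $\mathbb E(\ln Z_n)^+\le\mathbb EZ_n=1$, it follows that $R_n\ge c\kappa_n$ for large $n$. ∎

### A.2 A Uniform Bound on the Estimators

**Lemma 14.** *Assume Condition S. For large $n$, with probability at least $1-n^{-2}$, all $t\in[n/2,n]$ and all $S$ with $k=|S|\le n$ satisfy*
$$\int\frac{(f_{S,t}-p)^2}{p}\le C\Big(\frac1{k^2}+\frac{k\ln n}n+\frac{k^{5/2}\ln^2n}{n^2}\Big).$$

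*Proof.* Only polynomially many intervals occur as bins of these partitions. By Bernstein's inequality and a union bound, with the stated probability, all of them satisfy
$$|N_t(I)-tP(I)|\le C\big(\sqrt{n|I|\ln n}+\ln n\big)$$
at all the times in question. Since $kP(I)\le C$, this gives
$$\int_I(f_{S,t}-p_S)^2\le C\Big(\frac{\ln n}n+\frac{\ln^2n}{n^2|I|}\Big).$$
Sum over the bins, using $|I|\ge k^{-3/2}/5$, and combine with $\|p_S-p\|_\infty\le C/k$. ∎

### A.3 Proof of Theorem 3

The term $u=t$ of (3) gives $W_t(S_1^{\rm eq})\ge A_t\pi(S_1^{\rm eq})/(t+1)$. Also $(t+1)/(t-\ell+1)\le1+\ell$ for $\ell\le t$, and $\rho_n\le\rho_t$ for $2\le t\le n$. At a $D$-regular time $t\ge2$, (3) therefore implies
$$\sup_{|S|>b}\frac{W_t(S)}{W_t(S_1^{\rm eq})}\le\frac{e^{2D}}{\pi(S_1^{\rm eq})}\,Y_{b,t},\qquad Y_{b,t}=\sum_{\ell=0}^t(1+\ell)e^{D\rho_t\ell}\sup_{|S|>b}\pi(S)L_S(t-\ell,t).$$
By Lemma 13, it suffices to show, for each fixed $D$, that $Y_{b,t}\to0$ in probability as first $t\to\infty$ and then $b\to\infty$.

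By (2), the maximum of $\pi(S)L_S(t-\ell,t)$ over $\mathcal S_k$ is at most $y_{k,\ell}+z_{k,\ell}$, where
$$y_{k,\ell}=\max_{S\in\mathcal S_k}\frac{L_S(t-\ell,t)}{|\mathcal S_k|},\qquad z_{k,\ell}=k^{-10}L_{S_k^{\rm eq}}(t-\ell,t).$$

Let $G'$ be the event of Lemma 14 with $n=t$, and let $\chi_k$ be the bound in that lemma. For $k\le t$ and $\ell\le t/2$, successive conditioning gives $\mathbb E[\mathbf 1_{G'}L_S(t-\ell,t)^2]\le e^{\ell\chi_k}$. Bounding the maximum by a sum yields $\mathbb E[\mathbf 1_{G'}y_{k,\ell}^2]\le e^{\ell\chi_k}/|\mathcal S_k|$. If in addition $\ell\chi_k\le Ck$, then
$$\mathbb E\big[\mathbf 1_{G'}\sqrt{y_{k,\ell}}\big]\le e^{Ck}k^{-(k-1)/8}. \tag{16}$$

We split the pairs $(k,\ell)$ into three groups.

*Group 1: $b<k\le t^{0.33}$.* Here $\chi_k\le C/k^2$, and $D\rho_t=o(k^{-2})$ uniformly in $k$. Multiply each $y$-term and $z$-term by $(1+\ell)e^{D\rho_t\ell}$, and take the expectation on $G'$ of its square root. For large $t$, the sums over $\ell$ obey the following bounds.

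- The $y$-terms with $\ell\le k^3$ total at most $e^{Ck}k^{-(k-1)/8}$, by (16).
- For $\ell>k^3$, use $y_{k,\ell}\le M_k(t-\ell,t)$ and Lemma 11. These terms total at most $C\sum_{\ell>k^3}\sqrt{1+\ell}\,e^{-c\ell/k^2}\le Ce^{-ck}$.
- By (4), the $z$-terms total at most $k^{-5}\sum_{\ell\ge0}\sqrt{1+\ell}\,e^{-c\ell/k^2}\le Ck^{-2}$.

These bounds are summable in $k$ and do not depend on $t$. Since the square root is subadditive, the contribution of this group vanishes in probability in the stated limit.

*Group 2: $k>t^{0.33}$ and $\ell>t^{0.71}$.* Apply Lemma 12 with $n=v=t$ and $m=\lceil t^{0.3}\rceil$. Since $\rho_t=o(t^{-0.7})$, this group contributes at most $t^{17}e^{-ct^{0.01}}$, with probability tending to one.

*Group 3: $k>t^{0.33}$ and $\ell\le t^{0.71}$.* As $0.71<5/7$, we have $e^{D\rho_t\ell}\le2$ for large $t$.

- The $z$-terms have total mean at most $Ct^{1.42}\sum_{k>t^{0.33}}k^{-10}=o(1)$.
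- For $k\le t^{0.72}$ we have $\chi_k\le Ckt^{-0.9}$, so (16) applies. The sum of these $y$-terms tends to zero in probability.
- For $k>t^{0.72}$ we have $\ell=o(k)$ uniformly. Each factor of $L_S$ is at most $Ck^{3/2}$, so $y_{k,\ell}\le(Ck^{3/2})^\ell k^{-(k-1)/2}\le k^{-k/4}$. These terms also have vanishing sum.

This proves the first assertion. Hence, for some $b$ and all large $n$, the model selected at time $\tau_n$ has at most $b$ bins with probability at least $1/2$. Lemma 7 gives $H_n(\delta_{\rm sw})\ge cn/b^2$. Finally, $H_n\le2n$ for every rule. ∎

### A.4 Proof of Theorem 4

By Lemma 13, choose $D$ so that $\tau_n$ is $D$-regular except with probability $\varepsilon/3$. It suffices to show that, uniformly over $\varepsilon n/3\le t<n$, the probability that $t$ is regular and either posterior bound fails tends to zero.

At a regular time, (3) and $A_t\le Z_t$ bound the posterior mass of a set $\mathcal B$ of partitions by
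$$e^{2D}\sum_{\ell=0}^t\frac{e^{D\rho_n\ell}}{t-\ell+1}\sum_{S\in\mathcal B}\pi(S)L_S(t-\ell,t). \tag{17}$$
We apply this to $\mathcal B_-=\{|S|<\kappa_n/B\}$ and $\mathcal B_+=\{|S|>B\kappa_n\}$.

*Short segments: $\ell\le\lambda_n/(7D)$.* By (1), $e^{D\rho_n\ell}\le n^{1/7}$. This part of (17) has mean
$$O\big(\pi(\mathcal B)\,n^{1/7}\lambda_n/n\big)=\pi(\mathcal B)\,n^{-1/7+o(1)}.$$
Moreover $\pi(\mathcal B_+)=O(1/\kappa_n)$. By Markov's inequality, this part is $o_P(n^{-1/8})$ for $\mathcal B_-$ and $o_P(n^{-1/3})$ for $\mathcal B_+$.

*Long segments: $\ell>\lambda_n/(7D)$.* For $\mathcal B_-$, use Lemma 11 with $k=\kappa_n/B$. By (1), for large $n$,
$$\min\{\ell^2/k^5,\ell/k^2\}\ge B^5\rho_n\ell/(7D).$$
For $\mathcal B_+$, use Lemma 12 at horizon $t$ with $m=\lfloor B\kappa_n/B_0\rfloor$. Its exponent is at least $cB\rho_n\ell$, where $c$ does not depend on $B$.

Take $B$ large in terms of $D$. Using Markov's inequality and a union bound for $\mathcal B_-$, we find that, with probability tending to one, both inner sums in (17) are at most $n^{14}e^{-113D\rho_n\ell}$ for all these $\ell$. Since $112D\rho_n\ell\ge16\ln n$, long segments contribute $O(1/n)$. This proves both posterior bounds.

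For the risk bound, take $\varepsilon=1/2$ and work on the event just obtained. A posterior draw has at most $B\kappa_n$ bins with conditional probability at least $1/2$, and every posterior median is at most $B\kappa_n$. Some value $k\le B\kappa_n$ has posterior mass at least $1/(2B\kappa_n)>n^{-1/3}$, so every mode is at most $B\kappa_n$ as well. In each case, Lemma 7 gives
$$H_n(\delta)\ge cn/\kappa_n^2=c\,n^{3/7}(\ln n)^{-2/7}.\qquad∎$$

### A.5 Proof of Proposition 5

Put $k_0=\lceil(n/\ln n)^{1/3}\rceil$, $s_n=n^{1/3}(\ln n)^{2/3}$ and $S_0=S_{k_0}^{\rm eq}$. Under the uniform prior on bin probabilities, all vectors of counts are equally likely. There are at most $(n+1)^{k_0}$ of them, so
$$L_{S_0}(0,n)\ge(n+1)^{-k_0}\prod_{i=1}^n\frac{p_{S_0}(X_i)}{p(X_i)}.$$
The logarithm of each factor in the product is bounded in absolute value by $C/k_0$, and has mean at least $-C/k_0^2$. Also $-\ln\pi(S_0)\le Ck_0\ln n$. By Hoeffding's inequality, there is a constant $C_1$ such that
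$$\pi(S_0)L_{S_0}(0,n)\ge e^{-C_1s_n}$$
with probability $1-O(n^{-2})$.

Apply Lemma 11 with $k=\varepsilon k_0$, and Lemma 12 with $m=\lceil s_n/\varepsilon\rceil$, both on the segment $(0,n)$. For a small constant $\varepsilon$, they show that the sum of $\pi(S)L_S(0,n)$ over all $S$ with $|S|\le\varepsilon k_0$ or $|S|\ge B_0m$ is less than $e^{-C_1s_n}$, with probability $1-O(n^{-2})$.

On these events, $\varepsilon k_0<|\delta_{\rm bf}(X^n)|\le Cs_n$. Since $h^2(p,f)\le\min\{2,\int(f-p)^2/p\}$, Lemma 14 gives
$$\mathbb E\,h^2\big(p,f_{\delta_{\rm bf}(X^n),n}\big)\le Cn^{-2/3}(\ln n)^{5/3}.$$
Summing over sample sizes proves the claim. ∎

### A.6 Proof of Proposition 6

We may assume $R_n<\infty$. Let a state $i$ consist of a strategy and a flag, open or final, so that there are $2K$ states. Let $w_t(i)$ be the contribution of state $i$ to $Z_t$ after the possible draw at time $t$, and let $f_{i,t}$ be its prediction. Then
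$$w_{t+1}(i)\le w_t'(i)+\frac{Z_{t+1}w_0(i)}{t+2},\qquad w_t'(i)=w_t(i)\frac{f_{i,t}(X_{t+1})}{p(X_{t+1})}.$$

Put $\gamma=1-1/\ln(8Kn)\ge1/2$, and define $\Phi_t=\sum_iw_t(i)^\gamma$ and $\Phi_t'=\sum_iw_t'(i)^\gamma$. Since $(2K)^{1-\gamma}\le e$, we have $Z_t^\gamma\le\Phi_t\le eZ_t^\gamma$. Also $Z_{t+1}^\gamma\le\Phi_t'$, and $(t+2)^{1-\gamma}\le e$ for $t<n$. Subadditivity of $x^\gamma$ gives
$$\Phi_{t+1}\le\Phi_t'\Big(1+\frac{e^2}{t+2}\Big).$$

The weighted inequality of arithmetic and geometric means gives $f^\gamma p^{1-\gamma}\le(2\gamma-1)f+2(1-\gamma)\sqrt{fp}$. Hence $\int f^\gamma p^{1-\gamma}\le1-(1-\gamma)h^2(p,f)$. By Jensen's inequality,
$$\mathbb E\Big[\ln\frac{\Phi_t'}{\Phi_t}\,\Big|\,X^t\Big]\le-(1-\gamma)\sum_i\frac{w_t(i)^\gamma}{\Phi_t}h^2(p,f_{i,t})\le-\frac{1-\gamma}{e}\sum_i\frac{w_t(i)}{Z_t}h^2(p,f_{i,t}).$$
Sum over $t<n$, and use $\ln\Phi_0\le1$ and $\mathbb E\ln\Phi_n\ge-\gamma R_n$. We obtain
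$$\frac{1-\gamma}{e}\,H_n(\delta_{\rm draw})\le R_n+1+e^2\ln(n+1).\qquad∎$$
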